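# Component identification in convex partially linear models without the curse of dimensionality

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G08, 62G10, 62C20.

*Key words and phrases.* Partially linear model, convex regression, structural adaptation, minimax separation rate.

## Abstract

The nonlinearity of a regression function in one variable can be measured by the variance of the corresponding partial derivative. This article determines how small these variances may be if the nonlinear variables of a convex Lipschitz function are still to be identified. With $n$ observations of $d$ regressors, at most $M$ of them nonlinear, the minimax threshold is
$$\sqrt{\log d}\;n^{-1/2-2/(M+3)}+n^{-1}\log d,$$
up to a power of $\log n$ for each fixed $M$. The upper bound holds for known, smooth and strongly log-concave designs. The lower bound holds already for the standard normal design.

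The exponent stays above $1/2$ in every dimension. Moreover, a rule that inspects one regressor at a time attains the threshold $(n^{-1}\log d)^{1/2}$ with a constant free of $M$ and $d$. This follows from a dimension-free inequality between the covariance of the gradient and the mean Hessian of a convex function. The faster rate is attained by adapting to the unknown shape of the link function.

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)\in\mathbb R^d\times\mathbb R$ with
$$Y=f(X)+\varepsilon,\qquad f(x)=\sum_{m\notin\mathcal J}\theta_mx_m+G(x_{\mathcal J}).\tag{1.1}$$
The slopes, the link $G$ and the set $\mathcal J$ of nonlinear variables are unknown, and $|\mathcal J|\le M$. The target is $\mathcal J$. It is the set of indices for which
$$V_m=\operatorname{Var}\{\partial_mf(X)\}$$
is positive.

Samarov, Spokoiny and Vial (2003), abbreviated SSV below, take $V_m$ as the degree of nonlinearity of the $m$th regressor. Their procedure, however, expands $\partial_mf$ in functions of $x_m$ alone. With a complete basis, the population version of what it estimates is
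$$v_m=\operatorname{Var}\bigl\{\mathbf E[\partial_mf(X)\mid X_m]\bigr\}.$$
Their separation theorem is stated for a truncated version of this surrogate and requires $M\le3$. Their Remark 2.1 regards the information lost as minor. In general all of it can be lost: for $f=x_1x_2$ and independent regressors, $v_1=v_2=0$. But the links in their simulations, which are products of factors $e^u+e^{-u}$, are convex. This suggests a question. *If the link is convex, does $v_m$ control $V_m$, and how small can the $V_m$ be before $\mathcal J$ ceases to be identifiable?*

We answer both parts. For independent regressors, $v_m\le V_m\le C\sqrt{v_m}$ with $C$ free of the dimension, and the square root cannot be improved. The smallest separation $\min_{m\in\mathcal J}V_m$ that allows identification is, up to a power of $\log n$,
$$\tau_n=\sqrt{\log d}\;n^{-\frac12-\frac{2}{M+3}}+\frac{\log d}{n}.\tag{1.2}$$
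The powers of $n$ in the first term are $-1$, $-9/10$ and $-5/6$ for $M=1,2,3$, and they tend to $-1/2$. The exponent for estimating a convex link, in contrast, tends to zero. No second derivative of $G$ is assumed bounded, and the linear part may involve all the other regressors. The results also give the threshold for selecting the significant variables of a convex regression function.

Much of the later work on separating linear from nonlinear regressors assumes additivity; see Zhang, Cheng and Liu (2011) and Lian, Liang and Ruppert (2015). Under smoothness alone, Comminges and Dalalyan (2012) showed that variable selection needs a sample size exponential in the number of relevant variables.

The closest earlier result is due to Xu, Chen and Lafferty (2016). They discovered that, under a condition on the design density, the additive projection of a convex function retains every relevant variable. They obtained a screening method whose sample size is polynomial in the number of such variables. Their signal strength is defined through additive projections. Here it is measured on $f$ itself, and the resulting rate comes with a matching lower bound. The design assumptions are not nested: they allow an unknown density on a cube, while we use a known density on $\mathbb R^d$, except in Section 4.3. A related phenomenon for symmetric convex sets in Gaussian space is studied by De, Nadimpalli and Servedio (2022).

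Several tools are borrowed. Averages of derivatives are estimated by integration by parts, as in Härdle and Stoker (1989) and Li (1992). A known design is the "model-X" setting of Candès, Fan, Janson and Lv (2018). Learning a test function on one subsample and using it on another follows Lundborg, Kim, Shah and Samworth (2024). The geometric tools are credited where they are used.

Section 2 describes two identification rules, and Section 3 gives their accuracy and the lower bound. Section 4 treats further inference problems, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Identification procedures

### 2.1 Preliminaries

Convexity helps in two ways.

(i) The derivative $\partial_m^2f$ is nonnegative, so it can be averaged over the whole sample without cancellation.

(ii) Since $(\partial_m\partial_lf)^2\le\partial_m^2f\cdot\partial_l^2f$, an interaction involving $x_m$ forces curvature in $x_m$.

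The following heuristic explains (1.2). Put $D=M-1$. Add the term $\lambda x_m\varphi(z)$ to a strongly convex function of $z\in\mathbb R^D$, where $\varphi$ oscillates at scale $h$. Then $V_m\approx\lambda^2$. To stay convex, the function needs curvature $\lambda^2/h^2$ in $x_m$, which is visible when $\lambda^2\gg h^2n^{-1/2}$. The oscillation itself is visible to a chi-square test when $\lambda^2\gg h^{-D/2}/n$. The two thresholds meet at $h=n^{-1/(D+4)}$.

A general convex link has no single scale $h$. It may be flat in some places and directions and have kinks in others. The neighborhoods must therefore be learned from the data.

Let $p=e^{-U}$ be the density of $X$. For a vector $v$ define
$$\partial_v^*g=-p^{-1}\partial_v(pg)=-\partial_vg+g\,\partial_vU,$$
so that $\mathbf E[Y\partial_v^*g]=\mathbf E[g\,\partial_vf]$. The Hessian of a convex function is a positive semidefinite matrix of measures, and $\mathbf E[g\,\partial_v^2f]$ will mean the integral of $gp$ against the measure $\partial_v^2f$. It equals $\mathbf E[Y(\partial_v^*)^2g]$. For every $m$ set
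$$\theta_m=\mathbf E\,\partial_mf=\mathbf E[Y\partial_mU],\qquad \beta_m=\mathbf E\,\partial_m^2f=\mathbf E\bigl[Y\{(\partial_mU)^2-\partial_m^2U\}\bigr].$$

Given $N\ge k$ independent copies of a variable $\xi$, let $\operatorname{med}_k(\xi)$ be the median of the means of $k$ disjoint blocks of size $\lfloor N/k\rfloor$. The inequalities of Chebyshev and Hoeffding give
$$\mathbf P\Bigl(|\operatorname{med}_k(\xi)-\mathbf E\xi|>3\sqrt{k\,\mathbf E\xi^2/N}\Bigr)\le e^{-k/8};\tag{2.1}$$
see Lugosi and Mendelson (2019). Throughout, $\alpha\in(0,1/3)$ is the prescribed error probability.

### 2.2 The marginal rule

Put $k=\lceil8\log(d/\alpha)\rceil$ and
$$\widehat{\mathcal J}_1=\Bigl\{m:\ \operatorname{med}_k\bigl(Y\{(\partial_mU)^2-\partial_m^2U\}\bigr)>C_1\sqrt{k/n}\Bigr\}.$$
This rule does not use $M$. Once the derivatives of $U$ are evaluated, it takes $O(nd)$ operations.

### 2.3 The structure adaptive rule

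Fix an index $m$ and a set $S\not\ni m$ of $D=M-1$ indices. Write $t=x_m$ and $z=x_S$. If $D=0$, all objects involving $z$ are omitted.

A *cell* is a triple $j=(t_j,z_j,\Gamma_j)$ of the following form:

- $t_j\in R^{-1}\mathbb Z\cap[-R,R]$;
- $z_j\in[-R-1,R+1]^D$ has entries in $n^{-2}\mathbb Z$;
- $\Gamma_j$ is a $D\times D$ matrix with entries in $n^{-2}\mathbb Z$ and singular values in $[1/n,1/R]$.

The local coordinates of the cell are $t'=R(t-t_j)$ and $z'=\Gamma_j^{-1}(z-z_j)$. Its *core* is $\{|t'|\le1,|z'|\le1\}$ and its *support* is $\{|t'|\le2,|z'|\le1\}$. A family of cells is *admissible* if the cores cover $[-R,R]^M$ and no point lies in more than $\omega$ supports.

Fix two smooth functions with values in $[0,1]$. The first, $\chi$, is even, nonincreasing on $[0,\infty)$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. The second, $\rho$, equals one on $\{|t'|\le2,|z'|\le3\}$ and zero outside $\{|t'|\le3,|z'|\le4\}$. Define
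$$\chi_j=\chi(t')\mathbf 1\{|z'|\le1\},\qquad\rho_j=\rho(t',z'),\qquad P_j=\mathbf E\chi_j,$$
$$A_j=\partial_m^*(\chi_j-P_j),\qquad B_j=(\partial_m^*)^2\chi_j,\qquad H_j=\sum_v(\partial_v^*)^2\rho_j .$$
The sum is over the columns $v$ of $\Gamma_j$, placed in the coordinates $S$. Finally, put
$$a_j=\mathbf E[YA_j]/P_j,\qquad b_j=\mathbf E[YB_j]/P_j,\qquad e_j=\mathbf E[YH_j]/P_j.$$
Thus $a_j$ is a local average of $\partial_mf-\theta_m$, and $b_j\ge0$ is a local average of $\partial_m^2f$. The number $e_j\ge0$ measures how far $f$ is from being affine in $z$ near the cell.

Split the sample into three parts of size $n'=\lfloor n/3\rfloor$ and proceed as follows.

1. On the first part compute, for every cell,
$$\hat e_j=\operatorname{med}_{k_0}(YH_j)/P_j,\qquad\zeta_j=3\Lambda\sqrt{k_0/(n'P_j)},\qquad w_j=\max(\hat e_j,0)+\zeta_j.$$
Select an admissible family $\mathcal B$ that minimizes $Q=\sum_{j\in\mathcal B}P_jw_j^2$.

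2. On the second part estimate $a_j$ and $b_j$ by sample means $\hat a_j$ and $\hat b_j$. Put
$$\Psi=\sum_{j\in\mathcal B}\{\hat a_jA_j+(\hat b_j+w_j)B_j\},\qquad s^2=\sum_{j\in\mathcal B}P_j\{\hat a_j^2+(\hat b_j+w_j)^2\}.$$

3. On the third part, flag the pair $(m,S)$ if $\operatorname{med}_{k_1}(Y\Psi)>3\Lambda s\sqrt{k_1/n'}$.

The estimator $\widehat{\mathcal J}_2$ consists of the indices $m$ that are flagged for at least one $S$.

### 2.4 Choice of parameters

Let $\kappa$ be as in Assumption 1 below, and let $N_0$ be the number of cells, which is polynomial in $n$. Take
$$R=\lceil\sqrt{2\kappa\log n}\,\rceil,\qquad \Lambda=C_2(\log n)^{5/2},$$
$$k_0=\lceil8\log(nN_0)\rceil,\qquad k_1=\lceil8\log(2d^M/\alpha)\rceil.$$
The constants $C_1$, $C_2$ and $\omega$ are fixed in Section 6.3, Lemma 6.1 and Lemma 6.5, respectively. If a number of blocks exceeds the sample size, the rule returns the empty set.

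## 3 Accuracy of identification

### 3.1 Assumptions

**Assumption 1. (Design)** The vector $X$ has mean zero and a known density $e^{-U}$, where $U$ is smooth and $\kappa^{-1}I\preceq\nabla^2U\preceq\kappa I$.

**Assumption 2. (Errors)** $\mathbf E[\varepsilon\mid X]=0$ and $\mathbf E[\varepsilon^2\mid X]\le\sigma^2$.

**Assumption 3. (Regression function)** The function $f$ is convex and 1-Lipschitz, and $|\mathbf Ef(X)|\le1$.

Assumption 1 includes correlated normal designs. The constants 1 in Assumption 3 only fix the scale of $Y$.

### 3.2 The quality of the marginal rule

The first result is analytic and needs only log-concavity.

**Theorem 3.1.** *Let $X$ have density $e^{-U}$ with $U$ smooth and convex. Suppose that $\operatorname{Var}g(X)\le C_P\mathbf E|\nabla g|^2$ for all smooth compactly supported $g$. Then every convex 1-Lipschitz function $f$ satisfies*
$$\operatorname{Cov}\{\nabla f(X)\}\preceq2\sqrt{C_P}\;\mathbf E\,\nabla^2f.$$

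**Corollary 3.1.** *Under Assumptions 1 and 3, $V_m\le2\sqrt\kappa\,\beta_m$. If the regressors are independent, then*
$$v_m\le V_m\le2\kappa\sqrt{v_m}.$$

Independence matters for the second claim. Let $X$ be normal and $f(x)=|u^\top x|$, where $u_m\ne0$ and $u^\top X$ is uncorrelated with $X_m$. Then $v_m=0<V_m$. This is why the marginal rule uses $\beta_m$.

**Theorem 3.2.** *Let Assumptions 1–3 hold. There is a constant $C=C(\kappa,\sigma)$ such that, for all $n$, $d$ and $M$, with probability at least $1-\alpha$,*
$$\Bigl\{m:V_m\ge C\sqrt{n^{-1}\log(d/\alpha)}\Bigr\}\subseteq\widehat{\mathcal J}_1\subseteq\mathcal J.$$

Note that $\sum_mV_m\le1$. If each nonlinear variable has $V_m$ of order $1/M$, then $O(M^2\log d)$ observations identify $\mathcal J$.

**Remark 3.1.** Let $X$ be standard normal and $f_\lambda(x)=|\sqrt{1-\lambda^2}\,x_1+\lambda x_2|$. Then $V_2=\lambda^2$, while Mehler's expansion gives $v_2\le\lambda^4$. So the square root in Corollary 3.1 is needed. Only the even terms of that expansion enter the law of $(X_2,f_\lambda(X))$, whose $\chi^2$-distance from the law at $\lambda=0$ is therefore $\lambda^4/(1-\lambda^4)$. With independent errors, no test based on the pairs $(X_{i,2},Y_i)$ alone can detect $V_2=o(n^{-1/2})$, even when $M=2$.

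### 3.3 The quality of the adaptive rule

**Theorem 3.3.** *Let Assumptions 1–3 hold, $d\ge\max(M,2)$ and $|\mathcal J|\le M$. There are constants $C$ and $n_0$, depending only on $\kappa,\sigma,M,\alpha$, such that for $n\ge n_0$, with probability at least $1-\alpha$,*
$$\bigl\{m:V_m\ge C(\log n)^{6+M/4}\,\tau_n\bigr\}\subseteq\widehat{\mathcal J}_2\subseteq\mathcal J.$$

### 3.4 The lower bound

Let $\mathcal F(M,\tau)$ consist of the functions that satisfy Assumption 3, $|\mathcal J|\le M$, and $V_m\ge\tau$ for all $m\in\mathcal J$.

**Theorem 3.4.** *Let $X$ be standard normal and let $\varepsilon\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, be independent of $X$. Suppose that $n\ge3$, $d\ge2M$ and $\log d\le n$. There is $c=c(\sigma)>0$ such that, for $\tau=c\,\{\min(M,\log n)\}^{-5}\tau_n$,*
$$\inf_{\widehat{\mathcal J}}\ \sup_{f\in\mathcal F(M,\tau)}\mathbf P_f(\widehat{\mathcal J}\ne\mathcal J)\ge1/3.$$

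Thus the adaptive rule is minimax up to a power of $\log n$ for each fixed $M$. The marginal rule is minimax up to $(\log n)^5$ for all $M\ge\log n$. In both cases the dependence on $d$ is sharp.

**Remark 3.2.** Separation can also be measured by the $L_2$-distance $\Delta_m$ from $f$ to the functions $\theta x_m+g(x_{-m})$. The Poincaré inequality for the conditional law of $X_m$ gives $\Delta_m^2\le\kappa V_m$, and Theorem 3.4 is proved with $\Delta_m^2\ge\tau$. Hence Theorems 3.2–3.4 all hold with $\Delta_m^2$ in place of $V_m$.

## 4 Inference in a convex partially linear model

### 4.1 Testing the number of nonlinear variables

SSV test the hypothesis $|\mathcal J|\le\mathcal M$ and prove the level under a separation condition. Here one can reject when $|\widehat{\mathcal J}_1|>\mathcal M$, or alternatively when $|\widehat{\mathcal J}_2|>\mathcal M$. By Theorems 3.2 and 3.3, each test has level $\alpha$ without any separation. Its power is at least $1-\alpha$ when $\mathcal M+1$ of the $V_m$ exceed the corresponding threshold.

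### 4.2 Selecting significant regressors

The $m$th regressor is significant if $\mathbf E(\partial_mf)^2=V_m+\theta_m^2$ is positive. By (2.1), the statistics $\operatorname{med}_k(Y\partial_mU)$ estimate all the $\theta_m$ within $C\sqrt{k/n}$ with probability at least $1-\alpha$. Add to $\widehat{\mathcal J}_1$ or $\widehat{\mathcal J}_2$ the indices whose estimate exceeds this bound in absolute value. With probability at least $1-2\alpha$, the resulting set contains no irrelevant regressor, and it contains every $m$ for which $\mathbf E(\partial_mf)^2$ exceeds a constant multiple of the corresponding threshold.

The hypotheses in the proof of Theorem 3.4 have different sets of significant regressors. So (1.2) is also the minimax rate for variable selection in convex regression, up to the same logarithmic factors.

### 4.3 Independent regressors with unknown laws

For independent regressors, the marginal rate needs no knowledge of $U$ beyond $\kappa$. From three observations form
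$$\xi_m=\det(1,X_{i,m},Y_i)_{i\le3}\cdot\det(1,X_{i,m},X_{i,m}^2)_{i\le3}.$$
Disjoint triples give $\lfloor n/3\rfloor$ independent copies of $\xi_m$.

**Theorem 4.1.** *If the regressors are independent, Theorem 3.2 also holds for the rule $\{m:\operatorname{med}_k(\xi_m)>C_3\sqrt{k/n}\}$, with a suitable $C_3=C_3(\kappa,\sigma)$.*

## 5 Conclusion and outlook

For a convex link, identifying the nonlinear variables is much easier than estimating the link. Apart from logarithms, the threshold is the geometric mean of $1/n$ and $n^{-4/(M+3)}$, the squared-error rate for a convex Lipschitz function of the other $M-1$ variables. Three questions remain open.

**Logarithmic factors.** The upper and lower bounds differ by a power of $\log n$. We have not determined the exact power.

**Unknown dependent designs.** The rules of Section 2 use derivatives of $U$. Estimated scores, as in Klyne and Shah (2023), might replace them under further assumptions. No such result is claimed here.

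**Computation.** The adaptive rule searches over sets $S$ and over families of cells. We do not know whether its rate is attainable at a cost comparable to that of the marginal rule.

## 6 Appendix

The letters $c$ and $C$ denote positive constants with the dependence allowed in the statement being proved. In Sections 6.1 and 6.4–6.6 they may depend on $M$. For functions of $X$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(p)$.

### 6.1 Properties of the design

Under Assumption 1 the Poincaré inequality holds with $C_P=\kappa$, and every 1-Lipschitz function $g$ satisfies
$$\mathbf P(|g-\mathbf Eg|>u)\le2e^{-u^2/(2\kappa)};\tag{6.1}$$
see Bakry, Gentil and Ledoux (2014, Chapters 4 and 5). For $|v|\le1$ we have $U(x-uv)\le U(x)-u\,\partial_vU(x)+\kappa u^2/2$. Exponentiating and integrating gives
$$\mathbf E\exp(u\,\partial_vU)\le e^{\kappa u^2/2}.\tag{6.2}$$

Let $\bar p=e^{-\bar U}$ be the density of $\bar X=(X_m,X_S)$. By Prékopa's theorem, $\bar U$ is convex. The function $\kappa|\bar x|^2/2-\bar U$ is also convex, because integrals of log-convex functions are log-convex. Hence $\nabla\bar U$ is $\kappa$-Lipschitz. Since $\mathbf E\nabla\bar U=0$ and $\mathbf E|\bar X|^2\le\kappa M$,
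$$|\nabla\bar U(\bar x)|\le C(1+|\bar x|).\tag{6.3}$$

It follows that $\bar p$ varies by at most a constant factor on the set $\{|t'|\le3,|z'|\le4\}$ of any cell. This set therefore has probability at most $CP_j$. Also $\bar p\ge c$ at some point of a fixed ball, so (6.3) gives $P_j\ge n^{-C}$.

**Lemma 6.1.** *If $C_2$ is large enough, then $\mathbf E(YH_j)^2\le\Lambda^2P_j$ for every cell. Moreover, for every family whose supports overlap at most $\omega$ times and all real $u_j,u_j'$,*
$$\mathbf E\Bigl\{Y\sum_j(u_jA_j+u_j'B_j)\Bigr\}^2\le\Lambda^2\sum_jP_j(u_j^2+u_j'^2).$$

*Proof.* Let $Z_v=(f^2+\sigma^2)(1+|\partial_vU|)^4$ with $|v|\le1$. Truncate $Z_v$ at a large multiple of $(\log n)^3$ and use (6.1), (6.2) and $P_j\ge n^{-C}$. This gives $\mathbf E[Z_v\mathbf 1_{\mathcal A}]\le C(\log n)^3P_j$ for every event $\mathcal A$ of probability at most $CP_j$. The first claim follows, since $|(\partial_v^*)^2\rho_j|\le C(1+|\partial_vU|)^2$ on the support of $\rho_j$.

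The functions $\partial_m^*\chi_j$ and $B_j$ vanish outside the support of the cell and are bounded by $CR^2(1+|\partial_mU|)^2$. By the bounded overlap, they contribute at most $CR^4(\log n)^3\sum_jP_j(u_j^2+u_j'^2)$. The remaining term is $Y\partial_mU\sum_ju_jP_j$, and $(\sum_ju_jP_j)^2\le\omega\sum_jP_ju_j^2$. □

### 6.2 Proof of Theorem 3.1 and Corollary 3.1

We use the $L_2$ duality method, as in Cordero-Erausquin, Fradelizi and Maurey (2004). Let $\mathcal L=\Delta-\nabla U^\top\nabla$, and let $\psi$ be smooth and compactly supported. Bochner's identity reads
$$\|\mathcal L\psi\|^2=\mathbf E|\nabla^2\psi|_{HS}^2+\mathbf E\,\nabla\psi^\top\nabla^2U\,\nabla\psi.$$
Since $U$ is convex, $\mathbf E|\nabla^2\psi|_{HS}^2\le\|\mathcal L\psi\|^2$. Also $\|\nabla\psi\|^2=-\langle\psi-\mathbf E\psi,\mathcal L\psi\rangle$, so $\|\nabla\psi\|\le\sqrt{C_P}\|\mathcal L\psi\|$.

Integration by parts and $|\nabla f|\le1$ now give
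$$\mathbf E[\nabla\psi^\top\nabla^2f\,\nabla\psi]=-\mathbf E\bigl[(\nabla f^\top\nabla\psi)\mathcal L\psi+\nabla f^\top\nabla^2\psi\,\nabla\psi\bigr]\le2\sqrt{C_P}\,\|\mathcal L\psi\|^2.$$
By the Cauchy–Schwarz inequality for the positive semidefinite measure $\nabla^2f$, every vector $v$ satisfies
$$\langle\partial_vf,\mathcal L\psi\rangle^2=\bigl(\mathbf E[v^\top\nabla^2f\,\nabla\psi]\bigr)^2\le2\sqrt{C_P}\;\mathbf E[\partial_v^2f]\;\|\mathcal L\psi\|^2.\tag{6.4}$$

The functions $\mathcal L\psi$ are dense among the centered functions in $L_2(p)$. Indeed, if $g\in L_2(p)$ is orthogonal to all of them, then $g$ is smooth by elliptic regularity and $\mathcal Lg=0$. For a cutoff function $\eta$ this gives $\mathbf E\eta^2|\nabla g|^2\le4\mathbf Eg^2|\nabla\eta|^2$. Letting $\eta\uparrow1$ with $\sup|\nabla\eta|\to0$ shows that $g$ is constant. The theorem follows by taking the supremum over $\psi$ with $\|\mathcal L\psi\|=1$ in (6.4).

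The first claim of the corollary follows with $C_P=\kappa$. For independent regressors, $\partial_mU$ is a centered function of $X_m$, and $\mathbf E(\partial_mU)^2=\mathbf E\,\partial_m^2U\le\kappa$. Therefore $\beta_m=\mathbf E[\partial_mf\,\partial_mU]\le\sqrt{\kappa v_m}$. The bound $v_m\le V_m$ is Jensen's inequality. □

### 6.3 Proof of Theorem 3.2

By (6.1) and (6.2), the variable averaged in Section 2.2 has second moment at most $(C_1/3)^2$ for some $C_1(\kappa,\sigma)$. By (2.1), with probability at least $1-\alpha$ all the $\beta_m$ are estimated within $C_1\sqrt{k/n}$. For $m\notin\mathcal J$ we have $\beta_m=0$. If $V_m>4\sqrt\kappa\,C_1\sqrt{k/n}$, then $\beta_m>2C_1\sqrt{k/n}$ by Corollary 3.1, and $m$ is selected. If $k>n$, the claim is trivial because $V_m\le1$. □

### 6.4 An inequality for one cell

**Lemma 6.2.** *Let $F(t,z)$ be smooth and convex on $\mathbb R^{1+D}$. Put*
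$$b=\int_{|z|\le1}\int\chi(t)F_{tt}\,dt\,dz,\qquad e=\int_{|z|\le3}\int_{-2}^2\Delta_zF\,dt\,dz.$$
*Then there is a number $\bar a$ with*
$$\int_{|z|\le1}\int\chi(t)^2(F_t-\bar a)^2\,dt\,dz\le Cb(b+e).$$

*Proof.* First let $g$ be smooth and convex on $\mathbb R^D$, with $g(0)=0$ and $\nabla g(0)=0$. Its mean $\mu(r)$ over the sphere of radius $r$ is convex and nondecreasing. Hence $\mu(3)\le3\mu'(3)=C\int_{|z|\le3}\Delta g$. Since $g$ is nonnegative and convex,
$$\sup_{|z|\le1}|\nabla g|\le\sup_{|z|\le2}g\le C\int_{|z|\le3}g\le C\int_{|z|\le3}\Delta g.$$
Applying this to $F(t,\cdot)$ minus its tangent plane at zero gives
$$\int_{-2}^2\sup_{|z|\le1}|\nabla_zF(t,z)-\nabla_zF(t,0)|\,dt\le Ce.\tag{6.5}$$

Put $b(z)=\int\chi F_{tt}\,dt$ and $a(z)=\int\chi F_t\,dt/\int\chi$. By the monotonicity of $\chi$, we have $\chi(t)|F_t(t,z)-F_t(0,z)|\le b(z)$. Hence
$$\chi(t)|F_t(t,z)-a(z)|\le3b(z).\tag{6.6}$$

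Next, $b(z)=\int\chi''F\,dt$ is nonnegative, and by (6.5) it is within $Ce$ of an affine function on the unit ball. Comparing its values at $z$ and $-z$ with its average gives $\sup_{|z|\le1}b(z)\le C(b+e)$. Thus
$$\int_{|z|\le1}b(z)^2\,dz\le Cb(b+e).\tag{6.7}$$

Finally, take $z$ and $y$ in the unit ball, and put $v=y-z$ and $z_u=z+uv$. Convexity gives $F_{tv}^2\le F_{tt}F_{vv}$. By the Cauchy–Schwarz inequality and (6.5),
$$|a(y)-a(z)|^2\le\int_0^1b(z_u)\,du\cdot\int_0^1\!\!\int\chi F_{vv}(t,z_u)\,dt\,du\le Ce\int_0^1b(z_u)\,du.$$
If $z$ and $y$ are independent and uniform on the ball, the density of $z_u$ is at most $2^D$ times the uniform density. So the variance of $a(z)$ is at most $Ceb$. Let $\bar a$ be its mean and combine this with (6.6) and (6.7). □

**Lemma 6.3.** *If $\mathcal J\subseteq S\cup\{m\}$, then every cell satisfies*
$$\mathbf E\bigl[(\partial_mf-\theta_m)^2\,\mathbf 1\{\bar X\in\text{core of }j\}\bigr]\le CP_j(a_j^2+b_j^2+e_jb_j).$$

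*Proof.* Both sides converge under mollification of $f$, so we may assume that $f$ is smooth. It is the sum of a function of $(x_m,x_S)$ and a linear function of the other variables. Apply Lemma 6.2 to the first summand in local coordinates, where $\partial_mf=RF_t$.

The density $\bar p$ is comparable to a constant near the cell. Therefore $R^2b\le Cb_j$ and $e\le Ce_j$. For the same reason, the mean square of $\partial_mf-R\bar a$ on the core is at most $CR^2b(b+e)\le Cb_j(b_j+e_j)$.

The number $a_j+\theta_m$ is the mean of $\partial_mf$ under the weight $\chi_j\bar p$. By the Cauchy–Schwarz inequality, $(a_j+\theta_m-R\bar a)^2$ obeys the same bound. The triangle inequality completes the proof. □

### 6.5 Existence of a good family

The next lemma is a version for functions of the covering by Macbeath regions; see Bárány and Larman (1988) and Brönnimann, Chazelle and Pach (1993). To count the regions we use the logarithmic Laplace transform, following an idea of Klartag (2006). Dilations of an ellipsoid are about its center.

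**Lemma 6.4.** *Let $g_0$ be convex and 1-Lipschitz on $\mathbb R^D$, $D\ge1$, and let $0<\delta\le c(D)$. There are at most $C\delta^{-D/2}$ ellipsoids $E_i$, with centers in $[0,1]^D$ and semiaxes in $[c\delta,C\sqrt\delta]$, such that:*

- *the sets $\frac12E_i$ cover $[0,1]^D$;*
- *the sets $2E_i$ overlap at most $C$ times;*
- *on each $10E_i$, the function $g_0$ is within $\delta$ of an affine function.*

*Proof.* Put $g=g_0+\sqrt{1+|z|^2}$ and
$$T(z)=\{v:g(z+v)+g(z-v)-2g(z)\le\delta\}.$$
This set is convex and symmetric. For $z\in[-1,2]^D$ it lies between the balls of radii $\delta/4$ and $C\sqrt\delta$. On $z+T(z)$, each of $g$ and $g_0$ exceeds its supporting affine function at $z$ by at most $\delta$.

If $y\in z+T(z)/2$ and $v\in T(z)/2$, the second difference of $g$ at $y$ along $v$ is thus at most $2\delta$. By convexity, $T(z)/4\subseteq T(y)$. Exchanging the roles of $y$ and $z$, we obtain
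$$y\in z+T(z)/8\quad\Longrightarrow\quad T(z)/4\subseteq T(y)\subseteq4T(z).\tag{6.8}$$

Let $\epsilon=1/(544\sqrt D)$. Choose a maximal set of points $z_i\in[0,1]^D$ for which the sets $z_i+\epsilon T_i$ are disjoint, where $T_i=T(z_i)$. By maximality and (6.8), the sets $z_i+17\epsilon T_i$ cover the cube. By John's theorem there are ellipsoids $E_i$ centered at $z_i$ with
$$z_i+34\epsilon T_i\subseteq E_i\subseteq z_i+T_i/16.$$
If $y\in2E_i$, then (6.8) shows that $z_i+\epsilon T_i$ lies in $y+T(y)$ and has volume at least $(\epsilon/4)^D|T(y)|$. This bounds the overlap.

It remains to count the points. By (6.8), their number is at most $C\int_{[-1,2]^D}|T(y)|^{-1}dy$. Let $g^*$ be the convex conjugate of $g$. Its domain has nonempty interior and lies in the ball of radius 2. Define
$$\Phi(y)=\delta\log\int\exp\{(q^\top y-g^*(q))/\delta\}\,dq.$$
Then $\nabla\Phi(y)$ and $\delta\nabla^2\Phi(y)$ are the mean and the covariance of the density proportional to $e^{-W}$, where
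$$W(q)=\{g^*(q)+g(y)-q^\top y\}/\delta.$$
The convex function $W$ attains its minimum, zero, at a subgradient $q_0$ of $g$ at $y$. Thus $|\{W\le u\}|\le u^D|\{W\le1\}|$ for $u\ge1$, and the density is at least $c$ times the uniform density on $\{W\le1\}$.

Take $v$ on the boundary of $T(y)$. After a change of sign, $g(y+v)-g(y)-q_0^\top v\ge\delta/2$. By convexity,
$$g(y+uv)\ge g(y)-\delta+u(q_0^\top v+\delta/2)\qquad\text{for all real }u.$$
Extend the right side to an affine minorant of $g$ on $\mathbb R^D$. Its slope $q_1$ satisfies $W(q_1)\le1$ and $(q_1-q_0)^\top v=\delta/2$. By John's theorem, the variance of a linear form on a convex body is at least $c$ times its squared range. Hence $v^\top\nabla^2\Phi(y)v\ge c\delta$.

It follows that $T(y)$ contains the ellipsoid $\{v:v^\top\nabla^2\Phi(y)v<c\delta\}$, and so
$$|T(y)|^{-1}\le C\delta^{-D/2}\{\det\nabla^2\Phi(y)\}^{1/2}.$$
The map $\nabla\Phi$ is injective with values in the ball of radius 2, so $\int\det\nabla^2\Phi\le C$. The Cauchy–Schwarz inequality gives the count. □

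**Lemma 6.5.** *There is $\omega=\omega(M)$ with the following property for large $n$. If $\mathcal J\subseteq S\cup\{m\}$ and $\delta=n^{-2/(D+4)}$, then some admissible family has at most $CR^{D+2}\delta^{-D/2}$ cells, all with $e_j\le C\delta$.*

*Proof.* For $D=0$ take all cells. Otherwise, let $\bar f(t,z)$ be $f$ with the other coordinates set to zero. For each of the $2R^2+1$ values $t_j$, apply Lemma 6.4 to
$$g_0(z)=\frac16\int_{-3}^3\bar f(t_j+u/R,z)\,du$$
on each of the $(2R)^D$ unit cubes of $[-R,R]^D$.

Round the parameters of each ellipsoid $E$ to the grid $n^{-2}\mathbb Z$. For large $n$, the rounded ellipsoid $E'$ defines a cell and satisfies $\frac12E\subseteq E'\subseteq2E$ and $5E'\subseteq10E$. So the cores cover $[-R,R]^M$, and the overlap is bounded in terms of $M$.

Since $\bar p$ is comparable to a constant near a cell, $e_j\le C\int_{|z'|\le4}\Delta_{z'}g_0$. Integration by parts against a cutoff function supported in $\{|z'|\le5\}$ bounds this by $C\delta$. □

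The case $f=0$ shows that admissible families exist, so Step 1 is well defined.

### 6.6 Proof of Theorem 3.3

If $k_1>n'$, the threshold exceeds one for large $C$ and there is nothing to prove. Otherwise condition on the first two subsamples, and let $\mu$ be the conditional mean of $Y\Psi$. There are at most $d^M$ pairs $(m,S)$. By Lemma 6.1 and (2.1), with probability at least $1-\alpha/2$ all of them satisfy
$$|\operatorname{med}_{k_1}(Y\Psi)-\mu|\le3\Lambda s\sqrt{k_1/n'}.\tag{6.9}$$
For $m\notin\mathcal J$ all the $a_j$ and $b_j$ vanish, whatever $S$ is. Hence $\mu=0$, and (6.9) gives $\widehat{\mathcal J}_2\subseteq\mathcal J$.

Now fix $m\in\mathcal J$ and one set $S\supseteq\mathcal J\setminus\{m\}$. By Lemma 6.1 and (2.1), with probability at least $1-1/n$ we have $e_j\le w_j\le e_j+2\zeta_j$ for all cells. Condition on a first subsample with this property. Comparing $\mathcal B$ with the family of Lemma 6.5, and using $w_j\ge\zeta_j$, we obtain
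$$\Lambda^2|\mathcal B|/n'\le Q\le C\delta^2+C\Lambda^2k_0R^{D+2}\delta^{-D/2}/n\le C(\log n)^{7+D/2}\,n^{-4/(D+4)}.\tag{6.10}$$

Put
$$N=\sum_{j\in\mathcal B}P_j(a_j^2+b_j^2),\qquad Z=N+\sum_{j\in\mathcal B}P_jw_jb_j\ \ge N.$$
By (6.1), $\bar X$ lies outside $[-R,R]^M$ with probability at most $2M/n$. Summing Lemma 6.3 over $\mathcal B$ therefore gives
$$V_m\le CZ+8M/n.\tag{6.11}$$

On the other hand,
$$\mu=\sum_{j\in\mathcal B}P_j(\hat a_ja_j+\hat b_jb_j+w_jb_j).$$
Its random part is the mean of $Y\sum_j(a_jA_j+b_jB_j)$ over the second subsample. Lemma 6.1 and (6.10) yield
$$\mathbf E\mu=Z,\qquad\operatorname{Var}\mu\le\Lambda^2N/n',\qquad\mathbf Es^2\le2N+6Q.$$
By the inequalities of Chebyshev and Markov, with probability at least $1-\alpha/(4M)$,
$$\mu\ge Z-C\Lambda\sqrt{Z/n},\qquad s^2\le C(Z+Q).$$
Then $\mu>6\Lambda s\sqrt{k_1/n'}$ as soon as
$$Z\ge C\bigl(\Lambda^2k_1/n+\Lambda\sqrt{Qk_1/n}\bigr),$$
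and in that case (6.9) shows that $(m,S)$ is flagged.

By (6.10) and $k_1\le C\log d$, the right side is at most $C(\log n)^{6+D/4}\tau_n$. By (6.11), the condition holds when $V_m$ exceeds the stated threshold. The total failure probability is at most $\alpha/2+M/n+\alpha/4$, which is at most $\alpha$ for large $n$. □

### 6.7 Proof of Theorem 3.4

Suppose that laws $\mathbf P_0,\dots,\mathbf P_N$, $N\ge1$, satisfy
$$\operatorname{KL}(\mathbf P_i\,\|\,\mathbf P_0)\le\tfrac16\log(N+1)\quad\text{for all }i.\tag{6.12}$$
Then every rule for choosing among them errs with probability at least $1/3$ under one of them. This follows from Fano's inequality if $N\ge3$ and from Pinsker's inequality otherwise. Put $\ell=\log d$, and recall from Remark 3.2 that $V_m\ge\Delta_m^2$.

*The term $\ell/n$.* Compare $f=0$ with the $d$ functions $\lambda|x_m|$. These have $\Delta_m^2=(1-2/\pi)\lambda^2$ and divergence $n\lambda^2/(2\sigma^2)$. So (6.12) holds with $\lambda^2=c\ell/n$. This also settles the case $M=1$.

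For $M\ge2$ redefine $D=\min(M-1,\lceil\log n\rceil)$. Since $n^{-2/(D+4)}\ge e^{-2}n^{-2/(M+3)}$, it suffices to obtain the separation
$$cD^{-5}\sqrt\ell\;n^{-1/2-2/(D+4)}.\tag{6.13}$$
We may assume that $\ell\le n^{D/(D+4)}$, because otherwise the bound just proved is stronger. All constants below are independent of $D$.

*The construction.* We use random signs on disjoint bumps, as in Ingster and Suslina (2003), and restore convexity by taking an envelope. Let $q=\lceil n^{1/(D+4)}\rceil$, $K=q^D$ and $z=(x_1,\dots,x_D)$. On the unit cube put
$$\phi(u)=(2u_1-1)\min\{1,\,4D\operatorname{dist}(u,\partial[0,1]^D)\}.$$
This function has mean zero and mean square at least $1/24$.

Map $z$ to the unit cube by applying the normal distribution function to each coordinate. Divide the cube into $K$ equal subcubes, and let $\varphi_i(z)$ be the copy of $\phi$ on the $i$th of them. For $\nu\in\{-1,1\}^K$ put $\varphi_\nu=\sum_i\nu_i\varphi_i$. Then
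$$\mathbf E\varphi_\nu=0,\qquad\|\varphi_\nu\|\ge1/5,\qquad|\varphi_\nu|\le1,\qquad\|\varphi_i\|^2\le1/K,$$
$$|\varphi_\nu(y)-\varphi_\nu(z)|\le3Dq\min(|y-z|,1).$$

Let $f_0(z)$ be $\frac12\sqrt{D+|z|^2}$ minus its mean. For $m>D$ and $0<\lambda\le\frac12\min(1,\sigma)$ define
$$f_{m,\nu}(x)=\sup_{y\in\mathbb R^D}\bigl\{f_0(y)+\nabla f_0(y)^\top(z-y)+\lambda x_m\varphi_\nu(y)\bigr\}.$$
This function is convex and 1-Lipschitz. The difference $u_\nu=f_{m,\nu}-f_0$ satisfies $\lambda x_m\varphi_\nu(z)\le u_\nu\le\lambda|x_m|$, so Assumption 3 holds.

On the unit ball around $z$, the eigenvalues of $\nabla^2f_0$ are at least
$$\eta(z)=\tfrac12D\{D+(|z|+1)^2\}^{-3/2}.$$
Consequently,
$$f_0(z)-f_0(y)-\nabla f_0(y)^\top(z-y)\ge\tfrac12\eta(z)\min(|y-z|,1)^2.$$
Maximizing a quadratic function, we get
$$u_\nu=\lambda x_m\varphi_\nu(z)+r_\nu,\qquad0\le r_\nu\le\frac{(3Dq\lambda x_m)^2}{2\eta(z)}.$$
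Since $\|1/\eta\|\le C\sqrt D$, it follows that
$$\|r_\nu\|\le\varrho:=C_4D^{5/2}q^2\lambda^2,\qquad C_4\ge1.$$

*Separation.* Assume that $\lambda\le cD^{-5/2}q^{-2}$ with $c$ small, so that $\varrho\le\lambda/10$. The function $x_m\varphi_\nu$ is orthogonal to all functions $\theta x_m+g(x_{-m})$. Hence $f_{m,\nu}$ has
$$\Delta_m\ge\lambda\|\varphi_\nu\|-\varrho\ge\lambda/10.$$
For $l\le D$, the function $x_l^2-1$ is orthogonal to all functions $\theta x_l+g(x_{-l})$, and $\langle f_0,x_l^2-1\rangle=\mathbf E\,\partial_l^2f_0\ge cD^{-1/2}$. As $\|u_\nu\|\le\lambda$, both $f_0$ and $f_{m,\nu}$ have $\Delta_l\ge\lambda/10$.

All these functions thus belong to $\mathcal F(M,\lambda^2/100)$. Their nonlinear sets are $\{1,\dots,D\}$ and $\{1,\dots,D,m\}$, respectively.

*Divergence.* Let $\mathbf P_0$ be the law of the sample under $f_0$, and let $\mathbf P_m$ be the uniform mixture over $\nu$ of its laws under $f_{m,\nu}$. For independent sign vectors $\nu$ and $\nu'$,
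$$1+\chi^2(\mathbf P_m,\mathbf P_0)=\mathbf E_{\nu,\nu'}\bigl(\mathbf E\,e^{u_\nu u_{\nu'}/\sigma^2}\bigr)^n\le\mathbf E_{\nu,\nu'}\exp\bigl\{n\langle u_\nu,u_{\nu'}\rangle/\sigma^2+Cn\lambda^4\bigr\}.$$
The inequality uses $|u_\nu u_{\nu'}|\le\lambda^2x_m^2$ and $e^y\le1+y+y^2e^{|y|}$. Further,
$$\langle u_\nu,u_{\nu'}\rangle\le\lambda^2\sum_i\nu_i\nu_i'\|\varphi_i\|^2+\lambda\sum_i\nu_i\langle x_m\varphi_i,r_{\nu'}\rangle+\lambda\sum_i\nu_i'\langle x_m\varphi_i,r_\nu\rangle+\varrho^2.$$

Conditionally on one of the two sign vectors, each of the first three terms is a Rademacher sum. By Bessel's inequality, their variances are at most $\lambda^4/K$, $\lambda^2\varrho^2/K$ and $\lambda^2\varrho^2/K$. Hölder's inequality, Hoeffding's lemma and $\lambda^2\le\varrho\le\lambda$ give
$$\operatorname{KL}(\mathbf P_m\,\|\,\mathbf P_0)\le\log(1+\chi^2)\le C(n^2\lambda^4/K+n\varrho^2).$$

Take $\lambda^2$ equal to (6.13) with a small constant. The condition $\lambda\le cD^{-5/2}q^{-2}$ then holds because $\ell\le n^{D/(D+4)}$. The divergence is at most $\ell/12\le\frac16\log(d-D+1)$, so (6.12) applies. □

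### 6.8 Proof of Theorem 4.1

Let $p_m$ be the density of $X_m$, and let $\pi$ be the monic quadratic polynomial orthogonal to $1$ and $x$ under $p_m$. Expanding the determinants gives
$$\mathbf E\xi_m=6\,\mathbf EX_m^2\cdot\mathbf E[Y\pi(X_m)],\qquad\mathbf E\xi_m^2\le C.$$
Since $1=\mathbf E[X_m\partial_mU]$, we have $\mathbf EX_m^2\ge1/\kappa$. Together with (6.1), this shows that the roots $r_1<0<r_2$ of $\pi$ are bounded in terms of $\kappa$.

The function $F(t)=\mathbf Ef(t,X_{-m})$ is convex. By independence,
$$\beta_m=\int p_m\,dF',\qquad\mathbf E[Y\pi(X_m)]=\int\Upsilon\,dF',$$
where $\Upsilon(t)=\mathbf E[(X_m-t)_+\pi(X_m)]=\mathbf E[(t-X_m)_+\pi(X_m)]$.

We show that $\Upsilon\ge cp_m$. For $t\ge r_2$ put $h=1/(1+t)$ and restrict the first expectation to $[t+h,t+2h]$. By (6.3) with $M=1$,
$$\Upsilon(t)\ge c\,h^2(t-r_2+h)^2p_m(t)\ge c\,p_m(t).$$
The case $t\le r_1$ is symmetric. On $[r_1,r_2]$, the function $\Upsilon$ is concave because $\Upsilon''=\pi p_m\le0$, and $p_m$ varies by a bounded factor. So the bound holds there too.

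Thus $\mathbf E\xi_m\ge c\beta_m\ge cV_m$, while $\mathbf E\xi_m=0$ for $m\notin\mathcal J$. The argument of Section 6.3 completes the proof. □
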